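# The Price of a Shared Regularizer for Macro-AUC in Multi-label Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel algorithms for Macro-AUC analyzed by Wu, Li and Yin (2023) use one regularization parameter for all $K$ labels. We show that this limits them, however the parameter is tuned. In the well-specified logistic model, we determine their worst-case regret for every profile of label frequencies and every frequency weighting between none and inverse frequency. The characterization is tight up to constants for kernels of capacity $p<1$, and up to a logarithm for arbitrary bounded kernels ($p=1$). With weight $\tau^{-\alpha}$ at frequency $\tau$, the largest factor lost against the optimal rate is $\Theta(K^{p|\alpha-p/(1+p)|})$. Tuning $G$ parameters divides the exponent by exactly $G$. At $p=1$, the pairwise, univariate and reweighted algorithms therefore all lose a factor $\sqrt K$, while inverse-square-root weighting loses only a constant. The main tool is a lower bound on the AUC regret of kernel logistic regression that holds along the whole under-regularized path and under arbitrary class imbalance.

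## 1 Introduction

Label frequencies in multi-label learning often span several orders of magnitude, and Macro-AUC counts a rare label as much as a frequent one. Wu, Li and Yin (2023) analyzed three kernel algorithms for this measure: a pairwise algorithm $\mathcal A^{pa}$, the usual univariate algorithm $\mathcal A^{u_1}$, and a reweighted univariate algorithm $\mathcal A^{u_2}$. With $n$ examples and label frequencies $\tau_k$, their bounds for $\mathcal A^{pa}$ and $\mathcal A^{u_2}$ have the complexity term $\frac1K\sum_k(n\tau_k)^{-1/2}$. The term for $\mathcal A^{u_1}$ is larger by a factor $1/\min_k\tau_k$.

These bounds suggest that the number of labels costs nothing and that inverse-frequency weighting is the right response to imbalance. However, they are uniform bounds over a class with a separate norm constraint for each label. The algorithms themselves have a single penalty $\lambda\|\mathbf W\|^2$. This raises the following question:

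> *With the best possible choice of $\lambda$, how close can these algorithms, or any reweighting of them, come to the optimal Macro-AUC?*

We answer it with matching upper and lower bounds on the Macro-AUC regret itself. The rate does not depend on which of the three surrogates is used. It depends on how the shared penalty is spread over the labels. Inverse-frequency weighting regularizes rare labels too weakly relative to frequent ones, and the unweighted loss regularizes them too strongly. Both mistakes cost a power of $K$ (Table 1).

**Table 1.** Summary of the main results. The price is the largest ratio, over sample sizes and frequency profiles, of the optimally tuned regret to the optimal rate $\Psi_*$ of Theorem 1. All entries are tight up to constants.

| Algorithm | Weighting | Price at capacity $p$ | Price at $p=1$ |
|---|---|---|---|
| $\mathcal A^{pa}$, $\mathcal A^{u_2}$ | $\tau^{-1}$ | $K^{p/(1+p)}$ | $\sqrt K$ |
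| $\mathcal A^{u_1}$ | $1$ | $K^{p^2/(1+p)}$ | $\sqrt K$ |
| any of the three losses | $\tau^{-p/(1+p)}$ | $1$ | $1$ |

Up to a bounded factor, the weighting in the last row is the only one with a bounded price. At the other end, for $p<1$, inverse-frequency weighting is the worst weighting on every profile, up to a constant.

Technically, there are two obstacles. First, AUC is scale invariant, so shrinkage or a large estimation error need not cause any regret. Second, a value of $\lambda$ that suits frequent labels can drive rare labels to the max-margin limit, where local expansions of the loss fail. We address the first with a distribution whose two atoms fix the scale of the scores. We address the second with a comparison argument from which the regularization parameter cancels.

## 2 Preliminaries

**Notations.** Let $\sigma(u)=1/(1+e^{-u})$ and $\ell(u)=\log(1+e^{-u})$. Constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the exponent $p$ of Assumption 1 unless stated otherwise.

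### 2.1 Problem Setting

We identify an input $x$ with its feature vector in the Hilbert space $\ell^2$. The sample $S$ consists of $n$ i.i.d. pairs $(x_i,y_i)\sim P$ with $y_i\in\{\pm1\}^K$. For label $k$, let $P_k^\pm$ be the class-conditional laws, $S_k^\pm$ the two classes in the sample, and $\hat{\mathbb E}_\pm$ the averages over them. Put
$$\pi_k=P(y_k=1)\in[1/n,1/2],\qquad n_k=n\pi_k,\qquad \tau_k=\min\{|S_k^+|,|S_k^-|\}/n .$$
We call $\pi=(\pi_1,\dots,\pi_K)$ the *profile*.

### 2.2 Evaluation Measure

For independent $x^\pm\sim P_k^\pm$, one minus the AUC of a score $f_k$ is
$$R_k(f_k)=\mathbb P\big(f_k(x^+)<f_k(x^-)\big)+\tfrac12\mathbb P\big(f_k(x^+)=f_k(x^-)\big).$$
Let $\mathrm{Reg}_k(f_k)=R_k(f_k)-\inf R_k$, with the infimum over measurable scores. The Macro-AUC regret is $\mathrm{Reg}(f)=\frac1K\sum_k\mathrm{Reg}_k(f_k)$.

## 3 Methods

### 3.1 Surrogate Losses

We use the logistic base loss, as in the experiments of Wu et al. On a common scale, their three empirical risks for label $k$ are
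$$\hat L_k^{pa}(f)=\hat{\mathbb E}_+\hat{\mathbb E}_-\,\ell\big(f(x^+)-f(x^-)\big),$$
$$\hat L_k^{u_1}(f)=\frac1{n\tau_k}\sum_{i=1}^n\ell\big(y_{ik}f(x_i)\big),\qquad 
\hat L_k^{u_2}(f)=\hat{\mathbb E}_+\ell(f)+\hat{\mathbb E}_-\ell(-f).$$

### 3.2 Learning Algorithm

A *weighting* is a nonincreasing function $\omega:(0,\infty)\to(0,\infty)$ such that $\tau\omega(\tau)$ is nondecreasing. Examples are $\tau^{-\alpha}$ for $\alpha\in[0,1]$ and the effective-number weights of Cui et al. (2019). For $\phi\in\{pa,u_1,u_2\}$ and scores $f_k(x)=\langle w_k,x\rangle+b_k$, define
$$\mathcal A^\phi_\omega:\qquad\min_{\mathbf W,b}\ \sum_{k=1}^K\tau_k\,\omega(\tau_k)\,\hat L_k^\phi(f_k)+\lambda\sum_{k=1}^K\|w_k\|^2. \tag{1}$$
If $\tau_k=0$, we set $f_k=0$.

Up to rescaling $\lambda$, the algorithms $\mathcal A^{pa}$ and $\mathcal A^{u_2}$ have $\omega=1/\tau$, and $\mathcal A^{u_1}$ has $\omega=1$. We have added unpenalized intercepts, which leave $\mathcal A^{pa}$ unchanged. Section 4.3 explains their role.

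## 4 Theoretical Results

All proofs are in Appendices A and B. We first specify the distributions and the quantities to be compared.

**Assumption 1 (The class $\mathcal P_p(\pi)$).** Let $p\in(0,1]$. The distribution $P$ has profile $\pi$ and satisfies the following.

1. $\|x\|\le1$ almost surely.
2. $P(y_k=1\mid x)=\sigma(\langle w_k^*,x\rangle+b_k^*)$, with $\|w_k^*\|\le1$ and $b_k^*\in\mathbb R$.
3. Almost surely, $\langle x,(\Sigma+t)^{-1}x\rangle\le t^{-p}$ for all $t>0$, where $\Sigma=\mathbb E[x\otimes x]$.

The labels may be arbitrarily dependent. Condition 3 is a standard capacity condition, with smaller $p$ for smoother kernels. At $p=1$ it follows from condition 1, so this case covers all the bounded kernels considered by Wu et al.

**Definition 1 (Tuned and minimax regret).** Let
$$\mathcal E^\phi_\omega=\inf_{\hat\lambda}\sup_{P\in\mathcal P_p(\pi)}\mathbb E\,\mathrm{Reg}\big(\mathcal A^\phi_\omega(S;\hat\lambda)\big),\qquad \mathcal E_*=\inf_{\hat f}\sup_{P\in\mathcal P_p(\pi)}\mathbb E\,\mathrm{Reg}(\hat f).$$
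The tuning rule $\hat\lambda>0$ and the learner $\hat f$ may use $S$, $p$, $\pi$ and independent randomness. In particular, cross-validation is allowed.

**Definition 2 (Rate functions).** Let $\rho_k=n_k^{-1/(2+2p)}$ and
$$r_k(t)=\min\Big\{1,\ \sqrt t+\frac1{\sqrt{n_kt^p}}\Big\},\qquad t_k(\lambda)=\frac{\lambda}{\pi_k\omega(\pi_k)},$$
$$\Psi_\omega=\inf_{\lambda>0}\frac1K\sum_kr_k\big(t_k(\lambda)\big),\qquad \Psi_*=\frac1K\sum_k\rho_k .$$
Set $B=1$ if $p<1$. If $p=1$, let $B\le\log_2n$ be the number of distinct values of $\lfloor\log_2n_k\rfloor$.

### 4.1 General Case

The first theorem provides the benchmark.

**Theorem 1 (The optimal rate).** For every profile, $\Psi_*/B\lesssim\mathcal E_*\lesssim\Psi_*$. The upper bound is attained by (1), with any of the three losses and $\omega(\tau)=\tau^{-p/(1+p)}$.

The next theorem is our main result.

**Theorem 2 (The rate of every weighting).** For every profile, weighting $\omega$ and loss $\phi\in\{pa,u_1,u_2\}$,
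$$\Psi_\omega/B\ \lesssim\ \mathcal E_\omega^\phi\ \lesssim\ \Psi_\omega .$$
Moreover, if $\Psi_\omega\ge C\Psi_*$, there is a single $P\in\mathcal P_p(\pi)$ such that, with probability at least $1/2$,
$$\inf_{\lambda>0}\mathrm{Reg}\big(\mathcal A_\omega^\phi(S;\lambda)\big)\gtrsim\Psi_\omega/B .$$

**Remark.** The last statement applies even to an oracle that chooses $\lambda$ by evaluating the true Macro-AUC of every fitted model.

### 4.2 Worst Case over Profiles

We now allow $G$ parameters. The labels are split into at most $G$ groups, using $n$ and $\pi$ but not the sample, and each group has its own tuning rule. Let $\mathcal E^\phi_{\omega,G}$ be the best worst-case regret over such splits and rules. Thus $\mathcal E^\phi_{\omega,1}=\mathcal E^\phi_\omega$.

**Theorem 3 (The price of sharing).** Let $\omega(\tau)=\tau^{-\alpha}$ with $\alpha\in[0,1]$, and put $\theta=p\,\big|\alpha-\frac p{1+p}\big|$. For all $p\in(0,1]$, $K$, $G$ and $\phi$,
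$$c_{p,G}\,K^{\theta/G}\ \le\ \sup_{n,\pi}\ \frac{\mathcal E^\phi_{\omega,G}}{\Psi_*}\ \le\ C_p\,K^{\theta/G}.$$
The lower bound is attained with $n\le2K^6$.

Since $\mathcal E_*\lesssim\Psi_*$, the lower bound is also a gap to the minimax regret. A split into head, middle and tail labels reduces the price to its cube root, and $O(\log K)$ groups remove it. With one parameter, essentially one weighting removes it.

**Corollary 1 (Uniqueness of the optimal weighting).** For a weighting $\omega$, the ratio $\mathcal E^\phi_\omega/\Psi_*$ is bounded over all $K,n,\pi$ if and only if $\tau^{p/(1+p)}\omega(\tau)$ is bounded away from $0$ and $\infty$ on $(0,1/2]$.

### 4.3 Comparison and Discussion

**Corollary 2 (Comparison of weightings).**

1. For every profile and weighting, $\Psi_\omega\le2\Psi_{1/\tau}$. At $p=1$, moreover, $\Psi_1=\Psi_{1/\tau}$.
2. Let $K\ge2$, $n_1=K^{2p}$ and $\pi_2=\dots=\pi_K=1/2$. If $p<1$ and $n\ge K^C$, the tuned regrets of $\mathcal A^{pa}$ and $\mathcal A^{u_2}$ are $\gtrsim1/K$, whereas that of $\mathcal A^{u_1}$ is $\lesssim K^{-1-p/(1+p)}$.
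3. On the same profile with $p=1$ and $n=2K^6$, all three algorithms have tuned regret $\asymp n^{-1/6}$. Inverse-square-root weighting attains the minimax regret $\asymp n^{-1/4}$.

These statements show how far the bounds of Wu et al. can be improved. Let $I_n=\frac1K\sum_kn_k^{-1/2}$ be their complexity term, with population frequencies. The standard conversion from excess logistic risk to AUC regret takes a square root, so the corresponding regret rate is $\sqrt{I_n}$.

- **What can be removed.** At $p=1$ we have $\Psi_1=\Psi_{1/\tau}\le\inf_t(\sqrt t+I_n/\sqrt t)=2\sqrt{I_n}$. So $\mathcal A^{u_1}$ needs no factor $1/\min_k\tau_k$ in this model.
- **What cannot be improved.** In part 3, $\sqrt{I_n}\asymp n^{-1/6}$. On this profile, no sharper analysis or tuning rule gives a better rate for any of the three algorithms.
- **What needs a different algorithm.** On the same profile, changing the weighting improves the exponent from $1/6$ to $1/4$.

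**Scope.** Our lower bounds remain valid for any larger class of distributions. Our upper bounds use the well-specified model, and those for the univariate losses use the intercept. The intercept cannot be dropped for $\mathcal A^{u_1}$. Indeed, let $x$ be uniform on $\{1/2,1\}\subset\mathbb R$ and $w^*=1$. If fewer than a third of the examples are positive, then $\sum_iy_ix_i<0$, and the fit without intercept reverses the ranking for every $\lambda$. Our results therefore do not conflict with the empirical gains from reweighting that Wu et al. report.

### 4.4 Proof Sketch

*Step 1* (Appendix A). Problem (1) separates into single-label problems with effective parameters $t=\lambda/(\tau_k\omega(\tau_k))$. We prove the upper bound $r_k(t)$ for each of them. We then construct an input distribution that supports two kinds of labels. The first kind is misranked for all $t$ above a threshold, and the second for all $t$ below a threshold.

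*Step 2* (Appendix B). We find the value $\lambda_0$ at which the two terms of $r_k$ balance after summing over the labels. Labels that are over-regularized at $\lambda_0$ are made of the first kind, and those that are under-regularized of the second. Every $\lambda$ then fails on one of the two sets.

## 5 Related Work

**Macro-AUC and ranking.** Shao and Wu (2025) sharpened the bounds of Wu et al. using local fractional Rademacher complexity. Their results are upper bounds for empirical risk minimization with a norm constraint on each label, so they do not reflect the cost of a shared penalty. Kotłowski et al. (2011), Agarwal (2014) and Gao and Zhou (2015) bound AUC regret by surrogate regret. For one label, Ma, Lyu and Zhang (2026) show that rebalancing leaves the ranking target of a well-specified model unchanged, and prove parametric minimax lower bounds. The price in Theorem 3 arises only with several labels.

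**Regularization.** The trade-off $t+1/(mt^p)$ for $m$ examples is classical for kernel least squares (Caponnetto and De Vito, 2007; Steinwart et al., 2009). Marteau-Ferey et al. (2019) obtain it for logistic regression when $t$ is not too small. These upper bounds already suggest the exponent $p/(1+p)$, and square-root rebalancing is a familiar heuristic (Mahajan et al., 2018). Cao et al. (2021) derive density-dependent regularization from a one-dimensional asymptotic analysis. Solnon (2013) compares single-task and multi-task oracle risks for kernel ridge regression. To our knowledge, the lower bound for every weighting and tuning rule, and the resulting price in $K$ and $G$, are new.

**Techniques.** Lemma 1 is a form of the regret identity of Clémençon et al. (2008). Lemma 2 combines the information-theoretic method of Zhang (2006), the Gaussian perturbation of Kakade and Ng (2004), and Hoeffding's (1963) averaging over matchings. Rakhlin and Zhai (2019) and Haas et al. (2023) prove inconsistency of overfitted kernel regression by comparing its norm with that of an explicit competitor. Lemma 4 builds on that idea, for AUC regret and logistic losses, uniformly in the penalty and the imbalance.

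## 6 Conclusion

In the well-specified model, the worst-case Macro-AUC rate of these algorithms is set by how their common penalty is distributed over the labels. We determined this rate for every weighting and profile, and found the exact polynomial price of sharing the penalty. Two questions remain open: the exact logarithmic factors at $p=1$, and the price when the penalty couples the labels, as a trace norm does.

## References

- Agarwal, S. (2014). Surrogate regret bounds for bipartite ranking via strongly proper losses. *JMLR*.
- Cao, K., Chen, Y., Lu, J., Arechiga, N., Gaidon, A., Ma, T. (2021). Heteroskedastic and imbalanced deep learning with adaptive regularization. *ICLR*.
- Caponnetto, A., De Vito, E. (2007). Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.*
- Clémençon, S., Lugosi, G., Vayatis, N. (2008). Ranking and empirical minimization of U-statistics. *Ann. Statist.*
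- Cui, Y., Jia, M., Lin, T.-Y., Song, Y., Belongie, S. (2019). Class-balanced loss based on effective number of samples. *CVPR*.
- Gao, W., Zhou, Z.-H. (2015). On the consistency of AUC pairwise optimization. *IJCAI*.
- Haas, M., Holzmüller, D., von Luxburg, U., Steinwart, I. (2023). Mind the spikes: Benign overfitting of kernels and neural networks in fixed dimension. *NeurIPS*.
- Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *JASA*.
- Kakade, S., Ng, A. (2004). Online bounds for Bayesian algorithms. *NIPS*.
- Kotłowski, W., Dembczyński, K., Hüllermeier, E. (2011). Bipartite ranking through minimization of univariate loss. *ICML*.
- Ma, Z., Lyu, P., Zhang, A. R. (2026). When does synthetic data augmentation improve score-based imbalanced classification? arXiv:2606.26053.
- Mahajan, D., et al. (2018). Exploring the limits of weakly supervised pretraining. *ECCV*.
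- Marteau-Ferey, U., Ostrovskii, D., Bach, F., Rudi, A. (2019). Beyond least-squares: Fast rates for regularized empirical risk minimization through self-concordance. *COLT*.
- Rakhlin, A., Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*.
- Shao, X., Wu, G. (2025). Sharper risk bound for multi-task learning with multi-graph dependent data. arXiv:2502.18167.
- Solnon, M. (2013). Comparison between multi-task and single-task oracle risks in kernel ridge regression. arXiv:1307.5286.
- Steinwart, I., Hush, D., Scovel, C. (2009). Optimal rates for regularized least squares regression. *COLT*.
- Wu, G., Li, C., Yin, Y. (2023). Towards understanding generalization of Macro-AUC in multi-label learning. *ICML*. arXiv:2305.05248.
- Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Ann. Statist.*

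## Appendix A. General Techniques

### A.1 Backgrounds

Fix a label and drop its index. Throughout this appendix we condition on the values of this label in the sample. The $m_+$ positives and $m_-$ negatives are then independent samples from $P^+$ and $P^-$. Let $M=\min\{m_+,m_-\}\ge1$. Exchanging the classes replaces $w^*$ by $-w^*$, and the constructions below are symmetric under this change. We may therefore assume $m_+=M$.

The function $f^*=\log(dP^+/dP^-)$ equals $\langle w^*,x\rangle$ plus a constant. Since $\mathbb E_-e^{f^*}=1$, its absolute value is at most its oscillation, which is at most $2$. So the density ratios between $P^+$, $P^-$ and the input marginal $P_X$ lie in $[e^{-2},e^2]$.

After a shift of the intercept, both univariate risks have the form
$$\hat L(f)=\hat{\mathbb E}_+\log(1+ae^{-f})+a\,\hat{\mathbb E}_-\log(1+e^f/a), \tag{2}$$
with $a=1$ for $u_2$ and $a=m_-/M$ for $u_1$. Let $\hat f_t=\langle\hat w_t,\cdot\rangle+\hat b_t$ minimize $\hat L(f)+t\|w\|^2$. For the pairwise loss, take $\hat b_t=0$. We omit $t$ when it is clear.

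For the univariate losses, put $U(u)=a/(a+e^u)$ and $V(u)=e^uU(u)$. Stationarity in the intercept gives
$$\hat{\mathbb E}_-V(\hat f)=\hat{\mathbb E}_+U(\hat f)\le1. \tag{3}$$
Here $U$ decreases, $V$ increases and $U(0)=V(0)$. Thus $\hat f$ is neither positive on the whole sample nor negative on the whole sample. Hence $|\hat b|\le\|\hat w\|$ for all three losses.

For a pair $(x,x')$, write $g=f(x)-f(x')$ and $g^*=f^*(x)-f^*(x')$. Define
$$D(f)=\mathbb E_{P^+\otimes P^-}\min\{1,(g-g^*)^2\}.$$

**Lemma 1 (Regret formula).** For every measurable score $f$,
$$\mathrm{Reg}(f)\asymp\mathbb E_{P_X\otimes P_X}\big[|g^*|-g^*\operatorname{sgn}g\big]\lesssim\sqrt{D(f)}.$$

*Proof.* By symmetrization,
$$R(f)=\tfrac12-\tfrac14\mathbb E_{P^-\otimes P^-}\big[(e^{f^*(x)}-e^{f^*(x')})\operatorname{sgn}g\big].$$
This is minimized by $f^*$, and the first claim follows from $|f^*|\le2$. The integrand $|g^*|-g^*\operatorname{sgn}g$ vanishes unless $gg^*\le0$. In that case it is at most $2|g^*|\le4\min\{1,|g-g^*|\}$. ∎

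In particular, if $g^*\ge s$ and $g\le0$ on a set of pairs of constant probability, then $\mathrm{Reg}(f)\gtrsim s$.

### A.2 An upper bound along the regularization path

**Lemma 2 (Single-label upper bound).** Suppose $\epsilon:=1/(Mt^p)\le1$. For each of the three losses,
$$\mathbb E\big[D(\hat f_t)+t\|\hat w_t\|^2\big]\lesssim\min\{t,\|f^*\|_\infty^2\}+\epsilon .$$

*Proof.* Let $\Delta(f)=\hat L(f)-\hat L(f^*)$.

**Step 1: an exponential inequality.** We claim that every fixed measurable $f$ satisfies
$$\mathbb E\,e^{-M\Delta(f)/2}\le e^{-cMD(f)}. \tag{4}$$
For (2), put $\eta=\sigma(f-\log a)$, $\eta^*=\sigma(f^*-\log a)$, and
$$F_+=\mathbb E_+\sqrt{\eta/\eta^*},\qquad F_-=\mathbb E_-\sqrt{(1-\eta)/(1-\eta^*)}.$$
Since $Ma\le m_-$, independence and Jensen's inequality bound the left side of (4) by
$$F_+^MF_-^{Ma}\le\exp\big(-M[(1-F_+)+a(1-F_-)]\big).$$
The measure $\nu=P^++aP^-$ satisfies $dP^+=\eta^*d\nu$ and $a\,dP^-=(1-\eta^*)d\nu$. So the bracket equals
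$$\int\Big[1-\sqrt{\eta\eta^*}-\sqrt{(1-\eta)(1-\eta^*)}\Big]d\nu\ \ge\ \tfrac12\mathbb E_+\big(\sqrt{\eta/\eta^*}-1\big)^2 .$$
We have $f^*-\log a\le2$, and $(\log\sigma)'\ge\sigma(-3)$ on $(-\infty,3]$. Hence the right side is $\gtrsim\mathbb E_+\min\{1,(f-f^*)^2\}\gtrsim D(f)$.

For the pairwise loss, $\Delta$ is an average over matchings of means of $M$ independent pairs. By Jensen's inequality, the left side of (4) is at most $F^M$, where $F=\mathbb E_{P^+\otimes P^-}\sqrt{\sigma(g)/\sigma(g^*)}$. Apply the preceding computation with $a=1$ to the laws $P^+\otimes P^-$ and $P^-\otimes P^+$. Their log density ratio is $g^*\in[-2,2]$, and $F_+=F_-=F$. This gives $1-F\gtrsim D(f)$ and proves (4).

**Step 2: Gaussian perturbation.** Use an eigenbasis of $\Sigma$, with eigenvalues $\varsigma_j$ for $j\ge1$. Treat the intercept as coordinate $0$, with $\varsigma_0=1$. Let $\Pi$ have independent $N(0,4/(Mt))$ coordinates. Let $\hat\Pi$ have independent Gaussian coordinates with mean $(\hat w,\hat b)$ and variances $4/(M(\varsigma_j+t))$. Under either law, the series defining $f(x)$ converges almost surely for each $x$. We set $f(x)=0$ where it diverges.

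Assumption 1 gives
$$\sum_{j\ge1}\log(1+\varsigma_j/t)=\int_t^\infty\sum_{j\ge1}\frac{\varsigma_j}{\varsigma_j+u}\,\frac{du}u\le\frac{t^{-p}}p .$$
Also $\log(1+1/t)\le t^{-p}/p$. Using $|\hat b|\le\|\hat w\|$, we obtain
$$\mathrm{KL}(\hat\Pi\|\Pi)/M\le\tfrac t4\|\hat w\|^2+\epsilon/p .$$

Under $\hat\Pi$, the difference $f(x)-\hat f(x)$ is a centered Gaussian with variance at most $8\epsilon$. Hence $D(\hat f)\le2\mathbb E_{\hat\Pi}D(f)+C\epsilon$.

Next, move $\mathbb E_{\hat\Pi}$ inside the logarithms in the loss by Jensen's inequality. The pairwise loss and the first term of (2) increase by at most $C\epsilon$. The second term of (2) increases by at most $(e^{4\epsilon}-1)\hat{\mathbb E}_-V(\hat f)$, which is at most $C\epsilon$ by (3). Thus $\mathbb E_{\hat\Pi}\Delta(f)\le\Delta(\hat f)+C\epsilon$, with a constant independent of the imbalance.

**Step 3: change of measure.** The Donsker–Varadhan inequality states that $\mathbb E_{\hat\Pi}X\le\mathrm{KL}(\hat\Pi\|\Pi)+\log\mathbb E_\Pi e^X$. Apply it to $X=M(cD-\Delta/2)$ and average over the sample. By (4) and Jensen's inequality, the last term has nonpositive mean. Step 2 then yields
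$$\mathbb E\big[\tfrac c2D(\hat f)+\tfrac t4\|\hat w\|^2\big]\le\tfrac12\mathbb E\big[\Delta(\hat f)+t\|\hat w\|^2\big]+C\epsilon .$$
Comparing $\hat f$ with $f^*$ and with $0$ shows that $\Delta(\hat f)+t\|\hat w\|^2\le\min\{t,\Delta(0)\}$.

Finally, the expectation of (2) is stationary at $f^*$, because $U(f^*)dP^+=V(f^*)dP^-$. Also $|U'|$ and $|V'|$ are at most $e^2$ on $[-2,2]$. Taylor's formula gives $\mathbb E\Delta(0)\lesssim\|f^*\|_\infty^2$. The pairwise case follows in the same way from the two product laws of Step 1. ∎

### A.3 The hard input distribution

Define a sequence $(\mu_j)_{j\ge1}$ and an exponent $q>1$ as follows.

- If $p<1$, let $\mu_j=j^{-1/p}$ and $q=1/p$. Call every positive integer $d$ *regular*.
- If $p=1$, choose one positive integer $d$ and call it regular. Let $\mu_j=\max\{j^{-2},\min(1/d,\,d/j^2)\}$ and $q=2$.

In both cases $\mu_1=1$, $\mu_j\ge\mu_{j+1}\ge2^{-q}\mu_j$ and $\sum_j\mu_j\le C$. For regular $d$,
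$$\mu_j=d^{-1/p}(d/j)^q\qquad(j\ge d). \tag{5}$$

Take orthonormal vectors $\mathbf e_\uparrow,\mathbf e_\downarrow,\mathbf e_1,\mathbf e_2,\dots$. With probability $1/3$ each, the input is the *anchor* $x_\uparrow=\gamma\mathbf e_\uparrow$, the anchor $x_\downarrow=\gamma\mathbf e_\downarrow$, or a *cloud point* $\gamma\sum_j\sqrt{\mu_j}\,\zeta_j\mathbf e_j$. Here the $\zeta_j$ are independent uniform signs.

The operator $\Sigma$ is diagonal. For $p<1$,
$$\langle x,(\Sigma+t)^{-1}x\rangle\le\sum_j\min\{3,\gamma^2\mu_j/t\}\le C(\gamma^2/t)^p .$$
So for every $p\in(0,1]$, a small constant $\gamma=\gamma(p)$ ensures conditions 1 and 3 of Assumption 1.

A score takes the value $b+\beta_o$ at the anchor $x_o$, for $o\in\{\uparrow,\downarrow\}$, and the value $b+\sum_j\beta_j\zeta_j$ on the cloud. Write $\beta=(\beta_j)_{j\ge1}$ and $\|\beta\|_\mu^2=\sum_j\beta_j^2/\mu_j$. Then
$$\gamma^2\|w\|^2=\beta_\uparrow^2+\beta_\downarrow^2+\|\beta\|_\mu^2 .$$

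Let $\hat p_o^\pm$ be the fraction of $S^\pm$ at $x_o$, and let $l_o=\log(\hat p_o^+/\hat p_o^-)$. Both constructions below have $\beta^*_\uparrow=s$ and $\beta^*_\downarrow=-s$, with $0<s\le1$. Let $\mathcal T$ be the event that each of the three input types forms at least a fraction $c_1=e^{-2}/6$ of each class, and that
$$s\le l_\uparrow-l_\downarrow\le3s. \tag{6}$$
The population value of $l_\uparrow-l_\downarrow$ is $2s$. Chebyshev's inequality therefore gives $\mathbb P(\mathcal T^c)\le C/(Ms^2)$.

For the pairwise loss, define $U(u)=\hat{\mathbb E}_-\sigma(\hat f-u)$ and $V(u)=\hat{\mathbb E}_+\sigma(u-\hat f)$. For all three losses, put $\psi=\log(V/U)$. Then $0<\psi'\le2$, and $\psi(u)=u$ in the univariate cases. Stationarity in $\beta_o$ reads
$$\frac{2t}{\gamma^2}\,\hat\beta_o=\hat p_o^+\,U\big(\hat f(x_o)\big)\Big(1-e^{\psi(\hat f(x_o))-l_o}\Big). \tag{7}$$

### A.4 Lower bounds along the regularization path

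**Lemma 3 (Over-regularization).** For each $t_0\in(0,1]$ there is $w^*$ with $\|w^*\|\le1$, not depending on $m_\pm$, with the following property. If $Mt_0^{1+p}\ge C$, then with probability at least $0.95$,
$$\mathrm{Reg}(\hat f_t)\gtrsim\sqrt{t_0}\qquad\text{for all }t\ge t_0 .$$

*Proof.* Let $\varepsilon\in(0,1)$ be a small constant, fixed below. Take the first $j$ with $\mu_j\le\varepsilon^2t_0$, and put $s=\gamma\sqrt{\mu_j}/4\asymp\varepsilon\sqrt{t_0}$. Set $\beta^*_\uparrow=s$, $\beta^*_\downarrow=-s$ and $\beta_j^*=2s$, with all other coefficients zero. Then $\|w^*\|\le1$ and $\|f^*\|_\infty\le4s$.

Suppose $Mt_0^{1+p}$ exceeds a large multiple of $\varepsilon^{-2}$. Then $\mathbb P(\mathcal T)\ge0.99$, and Lemma 2 gives $\mathbb E\|\hat w_{t_0}\|^2\lesssim\varepsilon^2$. Also
$$\mathbb E\|\hat{\mathbb E}_+x-\hat{\mathbb E}_-x\|\lesssim s+M^{-1/2}\lesssim\varepsilon .$$
So with probability at least $0.95$, the event $\mathcal T$ holds and both norms are at most $C\varepsilon$, with $C$ independent of $\varepsilon$. We work on this event.

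The norm $\|\hat w_t\|$ is nonincreasing in $t$. Optimality and the tangent inequality at $f=0$ also give
$$t\|\hat w_t\|^2\le\hat L(0)-\hat L(\hat f_t)\le\|\hat w_t\|\,\|\hat{\mathbb E}_+x-\hat{\mathbb E}_-x\| .$$
Hence $(1+t)\|\hat w_t\|\le C\varepsilon$ for all $t\ge t_0$. For small $\varepsilon$ this implies $|\hat f|\le1$, and
$$|\hat\beta_j|\le\gamma\sqrt{\mu_j}\,\|\hat w\|\le C\varepsilon s/(1+t).$$

Suppose both anchors satisfy $|\hat\beta_o|\le|\hat\beta_j|$. Since $\hat p_o^+U(\hat f(x_o))\ge c$, equation (7) gives $|\psi(\hat f(x_o))-l_o|\le C\varepsilon s$. As $\psi$ is 2-Lipschitz, it follows that $l_\uparrow-l_\downarrow\le C\varepsilon s$. We fix $\varepsilon$ so small that this contradicts (6).

Thus some anchor has $|\hat\beta_o|>|\hat\beta_j|$. Suppose $\hat\beta_o>0$; the other sign is symmetric. At least a quarter of the cloud has $\zeta_j=1$ and $\sum_{i\ne j}\hat\beta_i\zeta_i\le0$. These points are ranked below $x_o$, although their true scores exceed that of $x_o$ by at least $s$. Lemma 1 completes the proof. ∎

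**Lemma 4 (Under-regularization).** There are constants $c_2,C_2$ with the following property. Let $d$ be regular, with $C_2\le d\le M$, and let $C_2/\sqrt M\le s\le c_2\sqrt{d/M}$. Set $\beta^*_\uparrow=s$, $\beta^*_\downarrow=-s$ and $\beta^*=0$. Then $\|w^*\|\le1$, and with probability at least $0.95$,
$$\mathrm{Reg}(\hat f_t)\gtrsim s\qquad\text{for all }0<t\le c_2d^{-1/p}.$$

*Proof.* The constants $c,C$ below do not depend on $c_2$ or $C_2$. The norm condition holds once $c_2\le\gamma/2$. For large $C_2$ we have $\mathbb P(\mathcal T)\ge0.99$. Condition on the types of the sample points, and assume $\mathcal T$.

Since $f^*$ is constant on the cloud, the signs of the cloud points are independent and uniform in both classes. Let $m\in[c_1M,M]$ be the number of positive cloud points. There are at least $c_1m$ negative ones. Write $\langle\cdot\rangle_\pm$ for the averages over these two sets, and $\bar\zeta_j^\pm=\langle\zeta_j\rangle_\pm$.

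**Step 1: a competitor at each scale.** For $J\in\{d,2d,4d,\dots\}$, put $T=J/m$ and
$$v_J(\zeta)=\frac12\sum_{j\le J}\bar\zeta_j^+\zeta_j-\frac T4 .$$
We claim that with probability at least $0.97$, for all these $J$ and both signs,
$$\sum_{j\le J}(\bar\zeta_j^\pm)^2\le CT,\qquad W_\pm:=\langle e^{\mp v_J}\rangle_\pm\le e^{-T/16}. \tag{8}$$

The variables $m(\bar\zeta^+_j)^2$ are independent, with mean $1$ and variance at most $2$. The same holds for the negatives with their own count. By Chebyshev's inequality, the first bound in (8) fails for some $J$ with probability at most $C/d$.

Each summand of $W_\pm$ is $e^{\pm T/4}$ times a product of $J$ independent factors $X=\exp(\mp\bar\zeta_j^+\zeta_j/2)$. Let $X'$ be the factor for the same coordinate and another point of the same class. For positives,
$$\mathbb EX=e^{-1/(2m)}\cosh^{m-1}\!\big(\tfrac1{2m}\big),\qquad\mathbb EXX'=\tfrac12+\tfrac12e^{-2/m}\cosh^{m-2}\!\big(\tfrac1m\big).$$
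For negatives,
$$\mathbb EX=\cosh^{m}\!\big(\tfrac1{2m}\big),\qquad\mathbb EXX'=\tfrac12+\tfrac12\cosh^{m}\!\big(\tfrac1m\big).$$
Since $\cosh u\le e^{u^2/2}$, we get $\mathbb EW_\pm\le e^{-T/8}$. By Markov's inequality, the second bound in (8) fails with probability at most $e^{-T/16}$. For a large absolute constant $T_1$, these probabilities sum to at most $0.01$ over both signs and all scales $T\ge T_1$.

Now let $T<T_1$. The formulas above give $\mathbb EXX'/(\mathbb EX)^2=1+O(m^{-2})$, and likewise $\mathbb EX^2/(\mathbb EX)^2=1+O(m^{-1})$. So each summand has variance $O(T)$, and distinct summands have covariance $O(T/m)$. Hence $\operatorname{Var}W_\pm\le CT/m$. Since $e^{-T/16}-e^{-T/8}\ge cT$, Chebyshev's inequality bounds the failure probability by $C/(mT)=C/J$. These probabilities sum to at most $C/d$. The claim follows for large $C_2$.

The rest of the proof is deterministic. Assume (8), and fix any $t\le c_2d^{-1/p}$.

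**Step 2: the anchors stay close together.** If $\hat\beta_\uparrow\le0$, at least half of the cloud scores as high as $x_\uparrow$, and $\mathrm{Reg}\gtrsim s$. The case $\hat\beta_\downarrow\ge0$ is symmetric. So assume $\hat\beta_\downarrow<0<\hat\beta_\uparrow$. Then (7) gives
$$l_\downarrow<\psi(\hat f(x_\downarrow))<\psi(\hat f(x_\uparrow))<l_\uparrow .$$
For the univariate losses, $\psi$ is the identity. Hence $\hat\beta_\uparrow-\hat\beta_\downarrow\le3s$ and $|\hat b|\le\log(1/c_1)$.

For the pairwise loss, $\hat b=0$ and $\psi'(u)\ge V'(u)\ge c_1\sigma'(u-\hat\beta_\downarrow)$. Hence $\min\{1,\hat\beta_\uparrow-\hat\beta_\downarrow\}\le Cs$. Since $s\le c_2$ is small, in all cases
$$|\hat\beta_\uparrow|,|\hat\beta_\downarrow|\le Cs,\qquad|\hat b|\le C. \tag{9}$$

**Step 3: a norm bound that does not involve $t$.** Let $\hat h=\sum_j\hat\beta_j\zeta_j$ and $\Gamma=\max\{\langle\hat h\rangle_+,-\langle\hat h\rangle_-\}$. Let $H(u)$ be the value of $\hat L$ when the anchors keep their fitted scores, each positive cloud point has score $\hat b+u$, and each negative one has score $\hat b-u$. The function $H$ is decreasing. By convexity and monotonicity of $\ell$,
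$$\hat L(\hat f)\ge H(\Gamma).$$

Let $f_J$ agree with $\hat f$ at the anchors and equal $\hat b+v_J$ on the cloud. The logistic loss is increasing and concave as a function of $e^{-u}$. Jensen's inequality and (8) therefore give
$$\hat L(f_J)\le H(T/16).$$
For pairs of cloud points in the pairwise loss, this uses that the average of $e^{-v_J(\zeta^+)+v_J(\zeta^-)}$ is $W_+W_-$.

The score $f_J$ has intercept $\hat b-T/4$, anchor coefficients $\hat\beta_o+T/4$, and cloud coefficients $\bar\zeta_j^+/2$ for $j\le J$. By (8) and (9), its squared norm is at most $C(s^2+T^2+T/\mu_J)$. This is at most $CT/\mu_J$, because $s^2\le T\le J\le1/\mu_J$. Optimality of $\hat f$ now gives, at every scale,
$$H(\Gamma)+t\|\hat w\|^2\le H(T/16)+CtT/\mu_J. \tag{10}$$

First take $J=d$, with $T_0=d/m\le1/c_1$. By $\mathcal T$ and (9), we have $-H'\ge c$ on $[0,T_0]$. If $\Gamma\le T_0/32$, then (10) and (5) imply $cT_0\le CtT_0d^{1/p}$. This is false for small $c_2$, so $\Gamma>T_0/32$.

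Next take the smallest scale with $T\ge16\Gamma$. Then $T\le32\Gamma$ and $H(T/16)\le H(\Gamma)$. The parameter $t$ cancels from (10), leaving
$$\|\hat\beta\|_\mu^2\le CT/\mu_J. \tag{11}$$

**Step 4: the fitted score is noisy on new points.** Keep this $J$, and let $\kappa$ be a power of two. Summing (8) over dyadic blocks and using (5), we get
$$\sum_{j>\kappa J}\mu_j(\bar\zeta_j^\pm)^2\le C\kappa^{1-q}\mu_JT .$$
Split $\langle\hat h\rangle_\pm=\sum_j\hat\beta_j\bar\zeta_j^\pm$ at $j=\kappa J$. The Cauchy–Schwarz inequality and (11) give
$$\frac T{32}\le\Gamma\le C\|\hat\beta\|_2\sqrt{\kappa T}+C\kappa^{(1-q)/2}T .$$
Since $q>1$, a large constant $\kappa$ makes the last term at most $T/64$. Hence $\|\hat\beta\|_2\ge c\sqrt T\ge c\sqrt{d/M}$.

For a fresh cloud point, $\hat h$ is symmetric, with $\mathbb E\hat h^2=\|\hat\beta\|_2^2$ and $\mathbb E\hat h^4\le3\|\hat\beta\|_2^4$. The Paley–Zygmund inequality gives $\mathbb P(\hat h\ge\|\hat\beta\|_2/2)\ge3/32$. For small $c_2$, (9) implies $\|\hat\beta\|_2/2>\hat\beta_\uparrow$. These points are ranked above $x_\uparrow$, although their true scores are lower by $s$. Lemma 1 completes the proof. ∎

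## Appendix B. Macro-AUC Maximization with a Shared Regularizer

Write $z_k=\sqrt{t_k(\lambda)}/\rho_k$. Then
$$r_k(t_k(\lambda))=\min\{1,\rho_k(z_k+z_k^{-p})\}\ge\rho_k,\qquad z_k^2=\frac{\lambda\,n^{1/(1+p)}}{\pi_k^{p/(1+p)}\omega(\pi_k)} . \tag{12}$$

Let $\mathcal C_k$ be the event $\tau_k\in[\pi_k/2,2\pi_k]$. Chebyshev's inequality gives $\mathbb P(\mathcal C_k^c)\le4/n_k$. On $\mathcal C_k$, the count $M=n\tau_k$ is within a factor $2$ of $n_k$. By the definition of a weighting, the effective parameter $t=\lambda/(\tau_k\omega(\tau_k))$ is also within a factor $2$ of $t_k(\lambda)$.

Lemmas 1 and 2 therefore give, for each fixed $\lambda$,
$$\mathbb E\,\mathrm{Reg}_k\lesssim r_k(t_k(\lambda))+4/n_k\lesssim r_k(t_k(\lambda)). \tag{13}$$
Here, if the hypothesis of Lemma 2 fails on $\mathcal C_k$, then $r_k\gtrsim1$ and the bound is trivial.

All lower bounds below use the input distribution of Appendix A.3. The labels are conditionally independent given $x$, and each $b_k^*$ is chosen to make $P(y_k=1)=\pi_k$. An *octave* is the set of labels with a given value of $\lfloor\log_2n_k\rfloor$.

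### B.1 Proof of Theorem 1

For $\omega=\tau^{-p/(1+p)}$, the choice $\lambda=n^{-1/(1+p)}$ makes every $z_k$ equal to $1$. Then (13) gives the upper bound.

For the lower bound we use Assouad's method. If $p<1$, put $d_k=\lceil n_k^{p/(1+p)}\rceil$ for every label. If $p=1$, keep only the octave with the largest sum of $\rho_k$, and set $w_k^*=0$ elsewhere. Use the smallest $d_k$ in that octave for all its labels, and take it as the regular integer.

For a kept label, let $\beta_j^*=\varepsilon\xi_j/\sqrt{n_k}$ for $j\le d_k$, with all other coefficients zero. The $\xi_j$ are uniform signs, independent across coordinates and labels. Since $\gamma^2\|w_k^*\|^2\le\varepsilon^2d_k^{1+1/p}/n_k\le C\varepsilon^2$, a small constant $\varepsilon$ ensures the norm condition. By symmetry, $b_k^*$ does not depend on $\xi$.

Flipping $\xi_j$ changes only the logit of label $k$, by at most $2\varepsilon/\sqrt{n_k}$. For $|\delta|\le1$, the KL divergence between Bernoulli laws with logits $u$ and $u+\delta$ is at most $C\sigma(u)\delta^2$. So the divergence between the two sample laws is at most $Cn\pi_k\varepsilon^2/n_k=C\varepsilon^2$. Pinsker's inequality and convexity of total variation give
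$$\mathbb E\big(\mathbb E[\xi_j\mid S]\big)^2\le\mathbb E\big|\mathbb E[\xi_j\mid S]\big|\le C\varepsilon .$$

For two fresh cloud points, $g^*=\varepsilon n_k^{-1/2}\sum_{j\le d_k}\xi_j(\zeta_j-\zeta'_j)$. Khintchine's inequality gives $\mathbb E|g^*|\ge c\varepsilon\sqrt{d_k/n_k}$. For any learner,
$$\mathbb E[g^*\operatorname{sgn}g]\le\mathbb E\big|\mathbb E[g^*\mid S,\zeta,\zeta']\big|\le C\varepsilon^{3/2}\sqrt{d_k/n_k}.$$
The integrand in Lemma 1 is nonnegative, so we may restrict it to cloud pairs. For small $\varepsilon$, the Bayes regret of label $k$ is therefore $\gtrsim\sqrt{d_k/n_k}\asymp\rho_k$. Summing over the kept labels gives $\mathcal E_*\gtrsim\Psi_*/B$. ∎

### B.2 Proof of Theorem 2

The upper bound follows from (13). For the lower bound, define the approximation and noise terms
$$A_k(\lambda)=\min\{1,\sqrt{t_k(\lambda)}\},\qquad N_k(\lambda)=\min\{1,(n_kt_k(\lambda)^p)^{-1/2}\}.$$
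As $\lambda$ grows, $\sum_kA_k$ increases continuously from $0$ to $K$, and $\sum_kN_k$ decreases continuously from $K$ to $0$. Let $\lambda_0$ be a point where both sums have the same value $Z$. Then $K\Psi_\omega\le2Z$. From now on, $A_k$, $N_k$, $t_k$ and $z_k$ are evaluated at $\lambda_0$.

Let $C_0>1$ be a large constant. If $Z\le2C_0K\Psi_*$, Theorem 1 already gives $\mathcal E_\omega^\phi\ge\mathcal E_*\gtrsim\Psi_\omega/B$. So assume $Z>2C_0K\Psi_*$. This holds in particular whenever $\Psi_\omega>4C_0\Psi_*$. Define
$$\mathcal K_A=\{k:A_k\ge C_0\rho_k\},\qquad\mathcal K_N=\{k:N_k\ge C_0\rho_k\}.$$
These sets are disjoint, since $z_k>1$ on the first and $z_k<1$ on the second. Both $\sum_{\mathcal K_A}A_k$ and $\sum_{\mathcal K_N}N_k$ are at least $Z/2$. Every label in either set has $n_k\ge C_0^{2+2p}$, so $\mathbb P(\mathcal C_k)\ge0.95$.

**Labels in $\mathcal K_A$.** Take $w_k^*$ from Lemma 3 with $t_0=A_k^2/2$. On $\mathcal C_k$ we have $Mt_0^{1+p}\ge C_0^{2+2p}/8$, and every $\lambda\ge\lambda_0$ has effective parameter at least $t_0$. So with probability at least $0.9$,
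$$\mathrm{Reg}_k\gtrsim A_k\qquad\text{for all }\lambda\ge\lambda_0. \tag{14}$$

**Labels in $\mathcal K_N$.** Here $n_kN_k^2=\min\{n_k,t_k^{-p}\}\ge C_0^2$. Put $d_k=\lfloor c_3n_kN_k^2\rfloor$, where $c_3=\min\{1/2,(c_2/2)^p\}$. Then $d_k\le n_k/2$ and $2t_k\le c_2d_k^{-1/p}$.

If $p=1$, restrict $\mathcal K_N$ to the octave that contributes most to $\sum_{\mathcal K_N}N_k$. Within it, $n_kN_k^2$ varies by a factor of at most $2$. Replace each $d_k$ by the smallest one, and take this as the regular integer. Lemma 3 holds for any choice of that integer.

Take $w_k^*$ from Lemma 4 with $s=c_2\sqrt{d_k/(2n_k)}\asymp N_k$. For large $C_0$, the hypotheses of the lemma hold on $\mathcal C_k$. So with probability at least $0.9$,
$$\mathrm{Reg}_k\gtrsim N_k\qquad\text{for all }\lambda\le\lambda_0. \tag{15}$$

Set $w_k^*=0$ for all remaining labels. By Markov's inequality, with probability at least $0.8$, the labels satisfying (14) carry at least half of $\sum_{\mathcal K_A}A_k$. The same is true of (15) and $\sum_{\mathcal K_N}N_k$. Hence, with probability at least $0.6$, every $\lambda>0$ gives $\mathrm{Reg}\gtrsim Z/(BK)\ge\Psi_\omega/(2B)$. This proves both lower bounds. ∎

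### B.3 Proof of Theorem 3

Put $\delta=(1+p)\alpha-p\in[-p,1]$, so that $\theta=p|\delta|/(1+p)$. By (12), $z_k=z\rho_k^{-\delta}$, where $z$ ranges over $(0,\infty)$ as $\lambda$ does. Let $Q=K^{1/G}$.

**Upper bound.** Let $h=\max_k\rho_k\le K\Psi_*$. For $i=1,\dots,G$, let group $i$ contain the labels with $\rho_k\in(hQ^{-i},hQ^{1-i}]$. Add the labels with $\rho_k\le h/K$ to group $G$.

For each group, choose $z$ so that $\rho\mapsto z\rho^{-\delta}$ maps $[hQ^{-i},hQ^{1-i}]$ onto $[Q^{-\theta/p},Q^\theta]$. This is possible because $\theta+\theta/p=|\delta|$. The labels in these intervals then have $r_k\le2Q^\theta\rho_k$.

The function $z\rho^{1-\delta}+z^{-p}\rho^{1+p\delta}$ is nondecreasing in $\rho$. So each added label has $r_k\le2Q^\theta h/K\le2Q^\theta\Psi_*$. The average of the $r_k$ is thus at most $4Q^\theta\Psi_*$, and (13) applies.

**Lower bound.** Constants may now depend on $G$. We use the elementary implication
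$$z/z'\ge\kappa\quad\Longrightarrow\quad\max\{z,(z')^{-p}\}\ge\kappa^{p/(1+p)}. \tag{16}$$
For $K<4G$, apply Theorem 1 with $n=2$ and all $\pi_k=1/2$.

For $K\ge4G$, form levels $i=0,\dots,G$. Level $i<G$ has $\lceil Q^i/(2G+2)\rceil$ labels, and level $G$ has the remaining labels, of which there are at least $K/4$. Thus level $i$ has $\asymp Q^i$ labels. Choose $n_k$ so that $\rho_k=Q^{-\theta-i}$ on level $i$. Take $n=\lceil2\max_kn_k\rceil\le2K^6$ and $\pi_k=n_k/n$. Then $K\Psi_*\asymp Q^{-\theta}$ and $B\le G+1$.

Fix a split into at most $G$ groups. For each level, some group contains at least a $1/G$ fraction of it. By the pigeonhole principle, one group does so for two different levels.

For any $\lambda$, the values of $z_k$ on these two levels differ by a factor of at least $Q^{|\delta|}$. By (12) and (16), one of the levels has $r_k\ge Q^\theta\rho_k$. So the sum of $r_k$ over this group is $\gtrsim1$ for every $\lambda$.

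Apply Theorem 2 to this group. Give all other labels $w_k^*=0$, so that they supply only independent randomness to the tuning rule. We obtain $\mathcal E^\phi_{\omega,G}\gtrsim1/K\asymp Q^\theta\Psi_*$. ∎

### B.4 Proof of Corollary 1

If $\tau^{p/(1+p)}\omega(\tau)$ is bounded away from $0$ and $\infty$, then $\lambda=n^{-1/(1+p)}$ keeps every $z_k$ bounded away from $0$ and $\infty$. The ratio is then bounded by (13).

Otherwise, take one label of frequency $\tau$ and $\lceil(2\tau)^{-1/(2+2p)}\rceil$ labels of frequency $1/2$. The two levels contribute equally to $\Psi_*$ up to a factor $2$, and $B\le2$. By (12), the ratio $\kappa\ge1$ between their values of $z_k$ does not depend on $n$ or $\lambda$, and is unbounded as $\tau$ varies. Take $n$ so large that $\rho_k\kappa^{p/(1+p)}\le1$ for all $k$. Then (16) and Theorem 2 give $\mathcal E^\phi_\omega\gtrsim\kappa^{p/(1+p)}\Psi_*$. ∎

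### B.5 Proof of Corollary 2

**Part 1.** Under the weighting $1/\tau$, all labels have the same parameter $t$. Put $t'_k=1/(n_kt^p)$, so that $r_k(t)=\min\{1,\sqrt t+\sqrt{t_k'}\}$.

For another weighting $\omega$, let $\pi_0=t^{-(1+p)}/n$ and choose $\lambda=t\pi_0\omega(\pi_0)$. The two monotonicity conditions on $\omega$ place $t_k=t_k(\lambda)$ between $t$ and $t\pi_0/\pi_k=t'_k$. Therefore
$$t_k\le\max\{t,t'_k\},\qquad\frac1{n_kt_k^p}\le\max\{t'_k,\ (t'_k)^{1-p}t^p\}\le\max\{t,t'_k\}.$$
So $r_k(t_k)\le2r_k(t)$, and $\Psi_\omega\le2\Psi_{1/\tau}$.

If $p=1$ and $\omega=1$, then $t_k=t_k'$ and $r_k(t_k)=r_k(t)$. The map $t\mapsto\lambda=1/(nt)$ is a bijection, so $\Psi_1=\Psi_{1/\tau}$.

**Parts 2 and 3.** On the given profile, $t\le K^{-2}$ implies $r_1(t)=1$, while $t>K^{-2}$ implies $r_k(t)\ge1/K$ for every $k$. Hence $\Psi_{1/\tau}\ge1/K$.

Let $p<1$ and $\omega=1$, and choose $\lambda$ with $z_1=1$. Then $r_1\le2K^{-p/(1+p)}$ and $1\le n\lambda\le K$. The other labels have
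$$r_k\le\sqrt{2K/n}+(2/n)^{(1-p)/2}.$$
For $n\ge K^C$ this gives $\Psi_1\lesssim K^{-1-p/(1+p)}$. Theorem 2 now proves part 2.

Finally, let $p=1$ and $n=2K^6$. Then $B=2$ and $\Psi_*\asymp K^{-3/2}\asymp n^{-1/4}$. Also $I_n\le2K^{-2}$, so
$$1/K\le\Psi_1=\Psi_{1/\tau}\le2\sqrt{I_n}\lesssim1/K\asymp n^{-1/6}.$$
Theorems 1 and 2 prove part 3. ∎
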